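# A Short Convergence Proof for Stochastic Bi-level Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhtar, Bedi, Thomdapu and Rajawat introduced the Stochastic Bi-level Frank-Wolfe (SBFW) algorithm, with rates $\tilde{\mathcal O}(T^{-1/3})$ for convex and $\tilde{\mathcal O}(T^{-1/4})$ for non-convex objectives. Their proof rests on seven lemmas, three of them quoted from other papers. We prove these rates, for the same algorithm and parameters, from two short lemmas. The first obtains every needed property of the gradient estimator from one geometric series. The second is an induction that controls both the inner iterate and the gradient tracker, and it also yields the rates of the compositional variant SCFW. The logarithmic factor in the SBFW bounds drops from $\log^{3/2}T$ to $\log^{1/2}T$. An example shows that this order is exact and that the originally printed constant has to be corrected.

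## I. Introduction

This paper concerns the bi-level problem

$$
\min_{x\in\mathcal X}\ Q(x):=F(x,y^\star(x)),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^n}G(x,y), \tag{1}
$$

where $\mathcal X\subset\mathbb R^m$ is convex and compact with diameter $D$, and $G$ is strongly convex in $y$. Only samples of $F$ and $G$ are available. The SBFW algorithm [1] solves (1) without projections. Each iteration makes one stochastic gradient step in $y$, one update of a momentum tracker, and one linear minimization over $\mathcal X$.

The proof of its convergence theorem [1, Theorem 1] imports three results on the gradient estimator. It then derives a separate recursion for each of two errors and solves these with a lemma on sequences (Table I). This raises a question:

*Do one estimate for the oracle and one estimate for the iterates suffice?*

We show that they do.

| Ingredient | Proof in [1] | This work |
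|---|---|---|
| Smoothness of the surrogate gradient and of $Q$ | Lemma 4, quoted from [2] | Lemma 1 |
| Bias and variance of the estimator | Lemma 8, quoted from [3] | Lemma 1 |
| Mean-square Lipschitz bound for the estimator | Lemma 5, quoted from [4] | Lemma 1 |
| Error of the inner iterate | Lemmas 1, 6 | Lemma 2 |
| Error of the gradient tracker | Lemmas 2, 6, 7 | Lemma 2 |

*Table I: Ingredients of the two proofs. Both end with the standard Frank-Wolfe descent argument.*

### A. Motivating Example

**Products of contractions.** The gradient estimator contains products of $l$ matrix functions, each with norm at most $r<1$ and Lipschitz constant $L$. Such a product has norm at most $r^l$ and Lipschitz constant at most $lr^{l-1}L$. Earlier analyses handle these two quantities separately. However,

$$r^l+\lambda\, l r^{l-1}L\le (r+\lambda L)^l,$$

and $r+\lambda L<1$ for small $\lambda>0$. In the norm "supremum plus $\lambda$ times Lipschitz constant", each factor is therefore still a contraction, and one geometric series controls both quantities.

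### B. Related Work

**Bi-level optimization.** The estimator is due to Ghadimi and Wang [2]. Hong et al. [3] studied its variance and the two-timescale step sizes used below. Khanduri et al. [4] bounded its squared Lipschitz constant by $\mathcal O(k^3)$, where $k$ is the truncation length. Chen, Balasubramanian and Ghadimi [5, Appendix A] observed that its variance must grow with $k$, contrary to earlier claims. Section V carries their observation over to the output of SBFW.

**Projection-free algorithms.** The descent argument in Appendix A is standard [6]–[8], and the tracker and its error identity come from [9]. The unified analysis in [10] starts from an assumed recursion for the gradient error. Deterministic bi-level Frank-Wolfe methods appear in [11], [12], and compositional ones in [13], [14]. We know of no proof of the SBFW theorem other than that of [1].

**Analytical tools.** Submultiplicative Lipschitz norms are classical [15], as is the device of changing the norm to obtain a contraction. Lemma 2 is a variant of Chung's lemma [16]; see [8], [17] for non-asymptotic versions. Our contribution is to apply such a norm to the stochastic estimator, which reduces the whole error analysis to Lemma 2.

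### C. Contributions

- We give a self-contained proof of the SBFW rates (Theorem 1). It also accounts for the change of $k$ between iterations, which the recursion in [1] omits.
- We derive the SCFW rates from the same induction (Theorem 2).
- We show that the dependence on $T$ in Theorem 1 is exact (Proposition 1).

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, except that $\|z\|=\|x\|+\|y\|$ for $z=(x,y)$. For a random vector or scalar, put $|U|=(\mathbb E\|U\|^2)^{1/2}$. For a random matrix, put $|U|=\sup_{\|v\|=1}|Uv|$. Then $|\mathbb EU|\le|U|$ and $|U-\mathbb EU|\le|U|$. For independent $U$ and $V$, conditioning on $V$ gives $|UV|\le|U||V|$. For a random function $U$, we write $\operatorname{Lip}(U)$ for the least $L$ such that $|U(z)-U(z')|\le L\|z-z'\|$ for all $z,z'$.

## II. Problem Formulation

Let $F(z)=\mathbb Ef(z;\theta)$ and $G(z)=\mathbb Eg(z;\xi)$ be of class $C^1$ and $C^2$, respectively, near $\mathcal Z=\mathcal X\times\mathbb R^n$. Let $x^\star$ solve (1). The implicit function theorem, applied to $\nabla_yG=0$, gives $(\nabla y^\star)^\top=-\nabla^2_{xy}G\,(\nabla^2_{yy}G)^{-1}$. Hence

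$$
\nabla Q(x)=\nabla S(x,y^\star(x)),\qquad \nabla S:=\nabla_xF-\nabla^2_{xy}G\,(\nabla^2_{yy}G)^{-1}\nabla_yF. \tag{2}
$$

As in [1], we call the vector field $\nabla S$ the surrogate gradient.

In the compositional problem, $Q(x)=F(\Phi(x))$ with $F(y)=\mathbb Ef(y;\theta)$ and $\Phi(x)=\mathbb E\phi(x;\xi)$. The first identity in (2) then holds with $y^\star=\Phi$ and $\nabla S(x,y)=\nabla\Phi(x)^\top\nabla F(y)$.

## III. Algorithm Development

### A. The Bi-level Algorithm

Given $k\ge1$, draw independently $\theta,\xi^0,\dots,\xi^{k-1}$ and an index $\ell$ uniform on $\{0,\dots,k-1\}$. The estimator of $\nabla S$ is the random function

$$
h=\nabla_xf(\cdot;\theta)-k\,p_\ell,\qquad
p_l=\frac1{L_g}\nabla^2_{xy}g(\cdot;\xi^0)\,A_1\cdots A_l\,\nabla_yf(\cdot;\theta), \tag{3}
$$

where $A_i=I-\nabla^2_{yy}g(\cdot;\xi^i)/L_g$. In the analysis, further independent samples $\xi^i$ define $p_l$ for all $l\ge0$. Let $h_t$ be a fresh copy of $h$ with $k=k_t$, and write $z_t=(x_t,y_t)$.

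**Algorithm 1 (SBFW [1]).** Fix $z_1\in\mathcal Z$ and set $d_1=h_1(z_1)$. For $t=1,\dots,T$, perform the following steps, skipping (4) and (5) when $t=1$:

$$y_t=y_{t-1}-\delta_t\nabla_yg(z_{t-1};\xi_t), \tag{4}$$

$$d_t=(1-\rho_t)\big(d_{t-1}-h_t(z_{t-1})\big)+h_t(z_t), \tag{5}$$

$$s_t\in\arg\min_{s\in\mathcal X}\langle s,d_t\rangle,\qquad x_{t+1}=(1-\eta_t)x_t+\eta_ts_t. \tag{6}$$

Return $x_{T+1}$, or a point $\hat x$ drawn uniformly from $x_1,\dots,x_T$.

### B. The Compositional Algorithm

**Algorithm 2 (SCFW [1]).** Run Algorithm 1 with $h_t(z)=\nabla\phi(x;\xi'_t)^\top\nabla f(y;\theta_t)$ and $y_1=\phi(x_1;\xi_1)$, replacing (4) by

$$y_t=(1-\delta_t)\big(y_{t-1}-\phi(x_{t-1};\xi_t)\big)+\phi(x_t;\xi_t). \tag{7}$$

All draws in both algorithms are independent. In particular, $h_t$ is independent of $\xi_t$. The pseudo-code of [1] uses one symbol for both samples, but its proofs rely on this independence when they treat the noise of $h_t(z_t)$ as conditionally centered.

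## IV. Convergence Analysis

**Convergence Criteria.** For convex $Q$ we bound the expected suboptimality. For general $Q$ we bound the expectation of the Frank-Wolfe gap $\mathcal G(x)=\max_{v\in\mathcal X}\langle\nabla Q(x),x-v\rangle$.

**Assumption 1.** The sampled derivatives in (3) and (4) are unbiased, and the following hold on $\mathcal Z$.

1. $|\nabla_xf-\nabla_xF|\le\sigma_x$, $\ |\nabla_yf-\nabla_yF|\le\sigma_y$, $\ |\nabla^2_{xy}g-\nabla^2_{xy}G|\le\sigma_{xy}$, and $|\nabla_yg-\nabla_yG|\le\sigma_g$.
2. $\operatorname{Lip}(\nabla_xf)\le L_{f_x}$, $\ \operatorname{Lip}(\nabla_yf)\le L_{f_y}$, $\ \operatorname{Lip}(\nabla^2_{xy}g)\le L_{g_{xy}}$, and $\operatorname{Lip}(\nabla^2_{yy}g)\le L_{g_{yy}}$.
3. $\|\nabla_yF\|\le C_y$ and $\|\nabla^2_{xy}G\|\le C_{xy}$.
4. $\nabla^2_{yy}G\succeq\mu_gI$ with $\mu_g>0$, and $0\preceq\nabla^2_{yy}g\preceq L_gI$.

These conditions ask no more than the proof in [1] uses. That paper lists its regularity conditions without a sample argument. Its Lemma 5, however, is quoted from [4], where they are imposed on every sample and in both variables [4, Assumptions 1–3]. That reading implies items 2–4. Conditions on the means alone would not give the quoted lemma: adding $\sin(rx+\theta')/r$ to $f$, with a uniform phase $\theta'$, preserves $F$ and keeps the variance bounded, but makes $\operatorname{Lip}(h)$ of order $r$.

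**Assumption 2** (compositional problem). The samples $\phi$ and $h_t$ are unbiased for $\Phi$ and $\nabla S$, and $|\phi-\Phi|\le\sigma_h$. The maps $\nabla f(\cdot;\theta)$ and $\nabla\phi(\cdot;\xi)$ are $L_f$- and $L_h$-Lipschitz. Moreover, $\mathbb E\|\nabla f\|^2\le M_f$ and $\mathbb E\|\nabla\phi\|^2\le M_h$.

We begin with the estimator. Fix $\lambda>0$ with $8\lambda L_gL_{g_{yy}}\le\mu_g^2$, and define

$$[U]:=\sup_{z\in\mathcal Z}|U(z)|+\lambda\operatorname{Lip}(U),$$

$$P:=\frac2{\mu_g}(C_{xy}+\sigma_{xy}+\lambda L_{g_{xy}})(C_y+\sigma_y+\lambda L_{f_y}),\qquad B:=\sigma_x+\lambda L_{f_x}+2P.$$

**Lemma 1.** *Under Assumption 1,*

$$\operatorname{Lip}(\nabla S)\le B/\lambda,\qquad [h-\nabla S]\le B\sqrt k,\qquad [\mathbb Eh-\nabla S]\le Be^{-k\mu_g/(2L_g)}.$$

The proof is in Appendix B. The formula for $\nabla y^\star$ shows that $y^\star$ is $\kappa$-Lipschitz, where $\kappa:=C_{xy}/\mu_g$. By (2), $\nabla Q$ is therefore $(1+\kappa)B/\lambda$-Lipschitz. Below, $L_Q$ denotes any Lipschitz constant of $\nabla Q$ on $\mathcal X$.

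Put $\tau_t=t^{-q}$. Every error we meet is contracted at a rate of order $\tau_t$. It is then perturbed by a term of size $\mathcal O(\tau_t)$ whose conditional mean is $\mathcal O(\tau_t^{3/2})$. The next lemma treats all such errors.

**Lemma 2.** *Let $a,q\in(0,1]$ and $b\ge0$, with $q\le2/3$ or $a=1$. Let $e_1,\dots,e_T$ be random vectors. For $2\le t\le T$, suppose that $e_t=u_t+w_t$, where $u_t$ is measurable with respect to a $\sigma$-field $\mathcal F_t$ and*

$$|u_t|\le(1-a\tau_t)|e_{t-1}|,\qquad |w_t|\le b\tau_t,\qquad \big|\mathbb E(w_t\mid\mathcal F_t)\big|\le b\tau_t^{3/2}.$$

*Then $|e_t|\le K\sqrt{\tau_t}$ for all $t\le T$, where $K=|e_1|/a+3b/a^2$.*

The proof is in Appendix B. For SBFW we use the parameters

$$\delta_t=a_0\tau_t,\qquad\rho_t=2\tau_t,\qquad k_t=\Big\lceil\frac{qL_g}{\mu_g}\log(1+t)\Big\rceil,\qquad 0<a_0\le\frac1{L_g}. \tag{8}$$

This range includes the value $a_0=\min\{\frac2{3\mu_g},\frac{\mu_g}{2(1+\sigma_g^2)L_g^2}\}$ prescribed in [1]. Define

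$$K_y:=\frac{\|y_1-y^\star(x_1)\|}{a_0\mu_g}+\frac{3(a_0\sigma_g+2\kappa D)}{(a_0\mu_g)^2},\qquad \sqrt C:=33B\sqrt{k_T}\Big(1+\frac{D+K_y}\lambda\Big).$$

**Corollary 1.** *Let Assumption 1 hold. Run Algorithm 1 with (8), with $1/2\le q\le2/3$, and with $0\le\eta_t\le\min\{1,2(t+1)^{-3q/2}\}$. Then, for $t\le T$,*

$$|y_t-y^\star(x_t)|\le K_y\,t^{-q/2},\qquad |d_t-\nabla Q(x_t)|\le\sqrt C\,(t+1)^{-q/2}.$$

The proof, in Appendix B, applies Lemma 2 twice. The main result follows.

**Theorem 1 (Convergence Rate of SBFW).** *Let Assumption 1 hold and run Algorithm 1 with (8). In both cases below, all iterates lie in $\mathcal X$.*

*(i) (Convex.) If $Q$ is convex, $q=2/3$ and $\eta_t=2/(t+1)$, then*

$$\mathbb EQ(x_{T+1})-Q(x^\star)\le\frac{2D\sqrt C}{(T+1)^{1/3}}+\frac{2L_QD^2}{T+1}.$$

*(ii) (Non-convex.) If $q=1/2$ and $\eta_t=2/(T+1)^{3/4}$, with $T\ge2$ so that $\eta_t\le1$, then*

$$\mathbb E\mathcal G(\hat x)\le\frac{Q(x_1)-Q(x^\star)}{(T+1)^{1/4}}+\frac{4D\sqrt C}{3(T+1)^{1/4}}+\frac{L_QD^2}{(T+1)^{3/4}}.$$

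The proof is in Appendix A. An iteration uses $\mathcal O(\log T)$ samples, so the sample complexities are $\tilde{\mathcal O}(\epsilon^{-3})$ and $\tilde{\mathcal O}(\epsilon^{-4})$. By Corollary 1, the inner mean-square error reaches $\epsilon$ after $\mathcal O(\epsilon^{-3/2})$ and $\mathcal O(\epsilon^{-2})$ inner steps, respectively.

*Remark.* These are the bounds of [1, Theorem 1], with the factors $12/5$ and $16/3$ reduced to $2$ and $4/3$, and with $C$ in place of the constant $C_1$ printed there. That constant contains the quantity $L_k$ of [4], which is of order $\log^3T$ when $L_{g_{yy}}>0$. Ours is of order $\log T$. The printed formula for $C_1$ cannot be retained, because Section V gives instances on which it fails. We have not optimized the dependence of $C$ on the condition number.

Lemma 2 also gives the rates of [1, Theorem 2], again with our own constant. Put

$$\Lambda=L_h\sqrt{M_f}+L_f\sqrt{M_h},\qquad b_1=2\sigma_h+2D\sqrt{M_h},$$

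$$b_2=2\sqrt{M_fM_h}+\Lambda(2D+10b_1),\qquad \sqrt{C'}=7b_2.$$

**Theorem 2 (Convergence Rate of SCFW).** *Let Assumption 2 hold and run Algorithm 2 with $\delta_t=\rho_t=2\tau_t$. In both cases below, all iterates lie in $\mathcal X$.*

*(i) If $Q$ is convex, $q=1$ and $\eta_t=2/(t+1)$, then*

$$\mathbb EQ(x_{T+1})-Q(x^\star)\le\frac{2D\sqrt{C'}}{(T+1)^{1/2}}+\frac{2L_QD^2}{T+1}.$$

*(ii) If $q=2/3$, $\eta_t=2/(T+1)^{2/3}$ and $T\ge2$, then*

$$\mathbb E\mathcal G(\hat x)\le\frac{Q(x_1)-Q(x^\star)}{(T+1)^{1/3}}+\frac{3D\sqrt{C'}}{2(T+1)^{1/3}}+\frac{L_QD^2}{(T+1)^{2/3}}.$$

The proof is in Appendix C.

## V. A Sharp Example

This section is not needed for the theorems. Take $\mathcal X=[0,1]$, $n=1$, $x_1=y_1=0$, and the noise-free functions

$$f(x,y)=y-(1-c)x,\qquad g(x,y)=\tfrac12y^2-xy,\qquad c>0.$$

Then $y^\star(x)=x$, $x^\star=0$ and $Q(x)=\mathcal G(x)=cx$. For every $c$, Assumption 1 holds with $\mu_g=L_g=C_y=C_{xy}=1$, with all variance bounds equal to $1$, and with all constants in item 2 equal to $0$.

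**Proposition 1.** *In each case of Theorem 1 and for every large $T$, there is $c>0$ for which the left-hand side of the bound is at least $c_0T^{-q/2}\sqrt{\log T}$. Here $c_0>0$ is an absolute constant.*

The proof is in Appendix D. Since $C$ does not depend on $c$, the order in $T$ given by Theorem 1 is attained. On this family $L_k=0$, so the constant $C_1$ of [1] is independent of $T$ and $c$. It stays bounded if the vanishing constants are replaced by $1/T$. The bounds printed in [1] would thus be $\mathcal O(T^{-q/2})$ uniformly in $c$, which Proposition 1 rules out.

## VI. Conclusion

The convergence of SBFW follows from two facts. The Neumann series converges geometrically in a norm that measures size and smoothness together. The inner error and the tracking error then obey the same perturbed contraction. This proof uses no imported estimator bounds, covers SCFW as well, and gives the exact dependence of the SBFW guarantee on $T$.

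## Appendix A: Proof of Theorem 1

Put $\gamma=q/2$. In case (ii), $\eta_t=\eta:=2(T+1)^{\gamma-1}$. In both cases $\eta_t\le1$, so (6) keeps the iterates in $\mathcal X$, and Corollary 1 applies.

Let $v_t$ attain the maximum in $\mathcal G(x_t)$. Since $\langle d_t,s_t-v_t\rangle\le0$,

$$\langle\nabla Q(x_t),s_t-x_t\rangle=-\mathcal G(x_t)+\langle\nabla Q(x_t),s_t-v_t\rangle\le-\mathcal G(x_t)+D\|\nabla Q(x_t)-d_t\|.$$

Let $\Delta_t=\mathbb EQ(x_t)-Q(x^\star)\ge0$. The smoothness of $Q$ and Corollary 1 give

$$\Delta_{t+1}\le\Delta_t-\eta_t\,\mathbb E\mathcal G(x_t)+\frac{\eta_tD\sqrt C}{(t+1)^\gamma}+\frac{L_QD^2\eta_t^2}2. \tag{9}$$

*1) Convex case.* Convexity gives $\mathbb E\mathcal G(x_t)\ge\Delta_t$. Multiply (9) by $t(t+1)$ and use $t(t+1)^{-\gamma}\le(T+1)^{1-\gamma}$:

$$t(t+1)\Delta_{t+1}\le(t-1)t\,\Delta_t+2D\sqrt C\,(T+1)^{1-\gamma}+2L_QD^2.$$

Summing over $t\le T$ and dividing by $T(T+1)$ proves (i).

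*2) Non-convex case.* Sum (9) over $t\le T$ and divide by $\eta T$:

$$\mathbb E\mathcal G(\hat x)\le\frac{\Delta_1}{\eta T}+\frac{D\sqrt C}T\sum_{t=1}^T(t+1)^{-\gamma}+\frac{L_QD^2\eta}2.$$

Statement (ii) follows from $\eta T\ge(T+1)^\gamma$ and

$$\sum_{t=1}^T(t+1)^{-\gamma}\le\frac{(T+1)^{1-\gamma}-1}{1-\gamma}\le\frac{T(T+1)^{-\gamma}}{1-\gamma}.\qquad\blacksquare$$

## Appendix B: Proofs for SBFW

### A. Proof of Lemma 1

The norm $[\cdot]$ satisfies $[\mathbb EU]\le[U]$. For independent $U$ and $V$ it also satisfies $[UV]\le[U][V]$, because

$$U(z)V(z)-U(z')V(z')=U(z)\big(V(z)-V(z')\big)+\big(U(z)-U(z')\big)V(z').$$

Put $\nu=\mu_g/L_g\le1$. Since $0\preceq A_i\preceq I$, we have $|A_i|^2=\|\mathbb EA_i^2\|\le\|\mathbb EA_i\|\le1-\nu$ at every point. The choice of $\lambda$ gives

$$[A_i]\le\sqrt{1-\nu}+\nu^2/8\le1-\nu/2.$$

The factors of $p_l$ are independent, so $[p_l]\le P\frac\nu2(1-\frac\nu2)^l$. Hence

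$$\sum_{l\ge j}[p_l]\le Pe^{-j\nu/2}\qquad(j\ge0). \tag{10}$$

Independence and the Neumann series $H^{-1}=L_g^{-1}\sum_{l\ge0}(I-H/L_g)^l$ for $H=\nabla^2_{yy}G$ give

$$\nabla S=\nabla_xF-\sum_{l\ge0}\mathbb Ep_l.$$

Thus $\operatorname{Lip}(\nabla S)\le L_{f_x}+P/\lambda\le B/\lambda$. Subtracting from (3),

$$h-\nabla S=(\nabla_xf-\nabla_xF)-\sum_{l<k}k\mathbf 1_{\{\ell=l\}}\,p_l+\sum_{l\ge0}\mathbb Ep_l.$$

The factor $k\mathbf 1_{\{\ell=l\}}$ is independent of $p_l$ and has norm $\sqrt k$. By (10), $[h-\nabla S]\le\sigma_x+\lambda L_{f_x}+\sqrt kP+P\le B\sqrt k$. The same factor has mean $1$, so $\mathbb Eh-\nabla S=\sum_{l\ge k}\mathbb Ep_l$. Now (10) gives the last claim. $\blacksquare$

### B. Proof of Lemma 2

We use induction on $t$. The case $t=1$ holds because $K\ge|e_1|$. Let $t\ge2$.

Suppose first that $at^{1-q}<1$. Then $a<1$, so $q\le2/3$ and $a<t^{q-1}\le\sqrt{\tau_t}$. The triangle inequality alone gives

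$$|e_t|\le|e_1|+b\sum_{j\le t}j^{-q}\le|e_1|+3bt^{1-q}\le aK\le K\sqrt{\tau_t}.$$

Otherwise $a\tau_t\ge1/t$, so $(1-a\tau_t)\tau_{t-1}\le(t-1)^{1-q}/t\le\tau_t$. The induction hypothesis then gives $|u_t|^2\le(1-a\tau_t)K^2\tau_t$. By the Cauchy-Schwarz inequality,

$$|e_t|^2=|u_t|^2+2\,\mathbb E\big\langle u_t,\mathbb E(w_t\mid\mathcal F_t)\big\rangle+|w_t|^2\le K^2\tau_t-(aK^2-2bK-b^2)\tau_t^2.$$

The last bracket is nonnegative because $aK\ge3b$ and $K\ge b$. $\blacksquare$

### C. Proof of Corollary 1

By (6), $\|x_t-x_{t-1}\|\le2D\tau_t^{3/2}$.

*Inner iterate.* Let $\mathcal F_t$ be generated by the first $t-1$ iterations, so that it determines $z_{t-1}$ and $x_t$. By (4), $e_t:=y_t-y^\star(x_t)$ is the sum of

$$u_t=e_{t-1}-\delta_t\nabla_yG(z_{t-1}),$$

$$w_t=\delta_t\big(\nabla_yG(z_{t-1})-\nabla_yg(z_{t-1};\xi_t)\big)+\big(y^\star(x_{t-1})-y^\star(x_t)\big).$$

Averaging the Hessian along the segment from $y^\star(x_{t-1})$ to $y_{t-1}$ gives $\nabla_yG(z_{t-1})=He_{t-1}$ with $\mu_gI\preceq H\preceq L_gI$. Since $\delta_tL_g\le1$, we get $|u_t|\le(1-a_0\mu_g\tau_t)|e_{t-1}|$.

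The first term of $w_t$ is conditionally centered and has norm at most $a_0\sigma_g\tau_t$. The second has norm at most $2\kappa D\tau_t^{3/2}$. Lemma 2, with $a=a_0\mu_g$ and $b=a_0\sigma_g+2\kappa D$, gives $|e_t|\le K_y\sqrt{\tau_t}$. It follows that

$$|z_t-z_{t-1}|\le2D\tau_t+a_0\tau_t(\sigma_g+L_gK_y)\le2(D+K_y)\tau_t. \tag{11}$$

*Gradient tracker.* Enlarge $\mathcal F_t$ by $\xi_t$. It now determines $z_t$ and is independent of the random function $\varepsilon_t:=h_t-\nabla S$. By (5), the error $e_t:=d_t-\nabla S(z_t)$ satisfies

$$e_t=(1-\rho_t)e_{t-1}+w_t,\qquad w_t=\rho_t\varepsilon_t(z_{t-1})+\big(\varepsilon_t(z_t)-\varepsilon_t(z_{t-1})\big). \tag{12}$$

Conditioning on $\mathcal F_t$ and using (11),

$$|w_t|\le[\varepsilon_t]\Big(\rho_t+\frac{|z_t-z_{t-1}|}\lambda\Big)\le2[\varepsilon_t]\Big(1+\frac{D+K_y}\lambda\Big)\tau_t.$$

The conditional mean of $w_t$ is the same expression with $\mathbb E\varepsilon_t$ in place of $\varepsilon_t$. It therefore obeys the same bound with $[\mathbb E\varepsilon_t]$. Lemma 1 and (8) give $[\varepsilon_t]\le B\sqrt{k_T}$ and $[\mathbb E\varepsilon_t]\le B\sqrt{\tau_t}$. For $t\ge2$ we have $\tau_t\le4/5$, and hence $|1-\rho_t|\le1-\tau_t/2$.

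Put $N=\sqrt C/33$. Lemma 2 applies with $a=1/2$, $b=2N$ and $|e_1|\le B\sqrt{k_T}$. Together with (2) and Lemma 1, it gives

$$|d_t-\nabla Q(x_t)|\le|e_t|+\frac B\lambda|y_t-y^\star(x_t)|\le\Big(2B\sqrt{k_T}+24N+\frac{BK_y}\lambda\Big)\sqrt{\tau_t}\le26N\sqrt{\tau_t}.$$

Finally, $26\sqrt{\tau_t}\le26\cdot2^{1/3}(t+1)^{-q/2}\le33(t+1)^{-q/2}$. $\blacksquare$

## Appendix C: Proof of Theorem 2

Assumption 2 and independence give $|h_t(z)|\le\sqrt{M_fM_h}$ and $\operatorname{Lip}(h_t)\le\Lambda$. Integrating $\nabla\phi$ along segments gives $\operatorname{Lip}(\phi)\le\sqrt{M_h}$. Taking means or centering preserves these bounds. In particular, $\nabla Q$ is Lipschitz.

For $t\ge2$ we have $\|x_t-x_{t-1}\|\le2D\tau_t$. We also have $\tau_t\le2/3$, so $|1-2\tau_t|\le1-\tau_t$. The errors of both (7) and (5) have the form (12) with conditionally centered $w_t$, for the two $\sigma$-fields used in Appendix B. Lemma 2 thus applies to each with $a=1$.

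For $e_t=y_t-\Phi(x_t)$, take $\varepsilon_t=\phi(\cdot;\xi_t)-\Phi$. Then $|e_1|\le b_1$ and $|w_t|\le b_1\tau_t$, so $|e_t|\le4b_1\sqrt{\tau_t}$. Consequently,

$$|y_t-y_{t-1}|=|\Phi(x_t)-\Phi(x_{t-1})-2\tau_te_{t-1}+w_t|\le10b_1\tau_t.$$

For $e_t=d_t-\nabla S(z_t)$, this gives $|w_t|\le b_2\tau_t$. Also $|e_1|\le b_2$, so $|e_t|\le4b_2\sqrt{\tau_t}$. Since $10\Lambda b_1\le b_2$,

$$|d_t-\nabla Q(x_t)|\le(4b_2+4\Lambda b_1)\sqrt{\tau_t}\le\sqrt{C'}\,(t+1)^{-q/2}.$$

With this bound in place of Corollary 1, Appendix A applies unchanged, with $\gamma=1/2$ in case (i) and $\gamma=1/3$ in case (ii). $\blacksquare$

## Appendix D: Proof of Proposition 1

Here $A_i=0$ and $\nabla S=c$, so $\varepsilon_t=k_t\mathbf 1_{\{\ell_t=0\}}-1$. These variables are independent and centered, have variance $k_t-1$, and do not depend on $c$ or $z$. With the convention $\rho_1=1$, identity (12) gives

$$d_t-c=\sum_{j\le t}\omega_{j,t}\,\varepsilon_j,\qquad\omega_{j,t}=\rho_j\prod_{i=j+1}^t(1-\rho_i).$$

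For large $t$, the weights satisfy three bounds:

- $0\le\omega_{j,t}\le4\tau_t$ for $j\ge t/2$;
- $|\omega_{j,t}|\le2e^{-t^{1-q}}$ for $j<t/2$;
- $\omega_{j,t}\ge2\tau_t(1-4\tau_t)^{1/\tau_t}\ge e^{-4}\tau_t$ for $j\ge t-t^q$.

By the third bound, the standard deviation $\varsigma_t$ of $d_t$ is $\Omega(\sqrt{\tau_t\log t})$. By the first two, every summand is bounded by $\mathcal O(\tau_t\log t)=o(\varsigma_t)$. Lindeberg's central limit theorem therefore shows that $(d_t-c)/\varsigma_t$ is asymptotically standard normal. Hence $\mathbb P(d_t-c<-\varsigma_t)\ge1/7$ for large $t$.

Choose $c=\min_{T/2\le t\le T}\varsigma_t=\Omega(T^{-q/2}\sqrt{\log T})$. For $T/2\le t\le T$, we get $\mathbb Es_t\ge\mathbb P(d_t<0)\ge1/7$. In both cases $1/T\le\eta_t\le1$, so (6) yields

$$\mathbb Ex_t\ge\tfrac17\Big(1-(1-1/T)^{t-\lceil T/2\rceil}\Big),\qquad T/2\le t\le T+1.$$

For $t\ge3T/4$, the right-hand side is bounded below by a positive absolute constant. Thus $\mathbb EQ(x_{T+1})=c\,\mathbb Ex_{T+1}$ and $\mathbb E\mathcal G(\hat x)=c\,\mathbb E\hat x$ are both $\Omega(c)$. $\blacksquare$
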